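# The Optimal Trade-off between Acceleration and Stability for "Strongly + Semi" Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the sum of a strongly convex function and a semiconvex function is minimized by the iterative shrinkage/thresholding algorithm (ISTA), the computed point is a Lipschitz function of the data, with a small constant. We prove that no accelerated method has this property. Every deterministic first-order method with a dimension-free $O(1/N^2)$ rate, where $N$ counts gradient evaluations, amplifies some perturbation of the data by a factor exponential in $N$. No linear-span, invariance or continuity assumption is imposed on the method. More generally, if the Lipschitz constant may exceed that of the ISTA by a factor $e^s$, the best possible rate is of order $1/(N\min\{N,1+s\})$. When the sum has condition number $\kappa$, the number of evaluations needed for accuracy $e^{-\ell}$ is of order $\sqrt\kappa\,\ell+\kappa\ell^2/(\ell+s)$. Both bounds are attained by applying the extrapolation of the fast ISTA (FISTA) only between blocks of ISTA steps.

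**Keywords:** ISTA, FISTA, semiconvex, algorithmic stability, oracle complexity, lower bound.

## 1 Introduction

Many estimators are computed from a data vector $b$ by solving

$$\min_{x\in\mathcal R^d}\ F_b(x):=f(x)-\langle b,x\rangle+g(x).\tag{1.1}$$

We work in the "strongly + semi" convex setting of Guo, Yuan and Zeng [13]. That is, $f$ is strongly convex with constant $\rho_1$, $\nabla f$ is $\sigma$-Lipschitz, $g+\frac{\rho_2}{2}\|\cdot\|^2$ is proper, lower semicontinuous and convex, and $\sigma>\rho_1\ge\rho_2\ge0$. Smooth convex minimization is the case $g=0$. Throughout, we write

$$L:=\sigma-\rho_2,\qquad \mu:=\rho_1-\rho_2,\qquad \kappa:=L/\mu .$$

The ISTA iterates the map

$$T_b(y):=\arg\min_x\Big\{g(x)+\frac\sigma2\Big\|x-y+\frac1\sigma(\nabla f(y)-b)\Big\|^2\Big\},\tag{1.2}$$

and the FISTA [5] extrapolates after every step. It is shown in [13] that their rates $O(1/N)$ and $O(1/N^2)$ remain valid for (1.1).

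One reason for using such a model is stability. The smoothly clipped absolute deviation (SCAD) penalty was designed to give an estimator that is continuous in the data [11], and strong convexity is added to stabilize the estimator further. Indeed, the solution of (1.1) is a $(1/\mu)$-Lipschitz function of $b$ when $\mu>0$. In practice, however, one uses the output of an algorithm. The Lipschitz constant of this output with respect to $b$, which we call the *sensitivity*, controls both its response to a small change of the sample and the derivatives obtained by differentiating through the solver.

The two analyses in [13] differ on this point. The convergence proof for the ISTA rests on nonexpansiveness, which also bounds the sensitivity by $\min\{N/L,1/\mu\}$. The proof for the FISTA only compares an iterate with a solution, and gives no comparable control of two nearby runs. Can some other method combine the stability of the ISTA with the speed of the FISTA?

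Earlier work leaves this question open. The stability of gradient descent was analyzed in [14]. Attia and Koren [3], whose work is the closest to ours, proved that Nesterov's method is exponentially unstable, and [6] showed that derivatives of heavy-ball iterates can diverge. These results concern particular schemes. The trade-offs known for general methods force only polynomial growth [8, 10], and the transient growth of derivatives is studied in [17, 19]. In the positive direction, [4, 21] obtain stable methods that are accelerated up to logarithmic factors, by solving regularized problems to a precision tied to a *prescribed* perturbation size. This might suggest that exponential sensitivity is a removable defect of the usual momentum.

We show that it cannot be removed, and we determine the whole trade-off up to absolute constants. If $\rho_1=\rho_2$ and the sensitivity is at most $e^sN/L$, the optimal worst-case objective error is

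$$\asymp\ \frac{L\|x^*\|^2}{N\min\{N,\,1+s\}}.\tag{1.3}$$

Thus polynomial sensitivity permits only a logarithmic improvement over the ISTA, and the rate of the FISTA requires sensitivity $e^{\Omega(N)}$. If $\rho_1>\rho_2$ and the sensitivity is at most $e^s/\mu$, the optimal number of gradient evaluations for accuracy $e^{-\ell}$ is

$$\asymp\ \sqrt\kappa\,\ell+\frac{\kappa\,\ell^2}{\ell+s}.\tag{1.4}$$

The first term is the classical complexity [18], and the second is the price of stability. To our knowledge, no superpolynomial lower bound on sensitivity was known for general methods.

The mechanism is that a perturbation can meet a different Hessian at every query. This is related to the optimality of gradient descent for sector-bounded gradients [12, 15], although here accuracy is required only on convex problems. The main difficulty is that a general method cannot be linearized, because it may round, branch or restart. We overcome it by running the method on two correlated random embeddings of one problem and then building a single convex function that reproduces both runs. We borrow random embeddings from oracle complexity [20], local flattening from [2], and the exponential weights of Combes and Thomas [9], which lead to a Gaussian bound like that of Carne [7].

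Section 2 collects definitions and tools. Section 3 analyzes a block version of the FISTA. The lower bound is proved for fixed-step methods in Section 4 and for all deterministic methods in Section 5. We derive (1.3) and (1.4) in Section 6 and conclude in Section 7.

## 2 Preliminaries

We first specify the methods under study.

**Definition 2.1.** An *$N$-step method* $\mathcal A$ in $\mathcal R^d$ knows $\sigma,\rho_1,\rho_2,g$ and $b$. It queries points $z_1,\dots,z_N$, receives $f(z_k)$ and $\nabla f(z_k)$, and returns $z_{N+1}=\mathcal A(f,b)$. Each $z_k$ is an arbitrary Borel function of $b$ and the preceding answers.

Computations involving only $g$ are therefore free. The methods in our upper bounds need just one proximal step per gradient.

**Definition 2.2.** The *sensitivity* of $\mathcal A$ is the supremum of
$$\frac{\|\mathcal A(f,b)-\mathcal A(f,b')\|}{\|b-b'\|}$$
over all $f,g$ as in (1.1) and all $b\ne b'$. When $\mu>0$, we call $\mathcal A$ *$\epsilon$-accurate* if $\|\mathcal A(f,b)-x^*\|\le\epsilon$ whenever the solution satisfies $\|x^*\|\le1$.

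**Lemma 2.1.** For all $x,y,y',b,b'$, we have

$$F_b(x)\ge F_b(T_by)+\frac L2\|x-T_by\|^2-\frac{L-\mu}{2}\|x-y\|^2,\tag{2.1}$$

$$\|T_by-T_{b'}y'\|\le\Big(1-\frac\mu L\Big)\|y-y'\|+\frac1L\|b-b'\|.\tag{2.2}$$

*Proof.* Inequality (2.1) is [13, Lemma 6.1] with step size $1/\sigma$. Put $\tilde f=f-\frac{\rho_2}2\|\cdot\|^2$ and $\tilde g=g+\frac{\rho_2}2\|\cdot\|^2$. The optimality condition of (1.2) gives
$$T_by=(I+L^{-1}\partial\tilde g)^{-1}\big(y-L^{-1}(\nabla\tilde f(y)-b)\big).$$
The resolvent is nonexpansive and $I-L^{-1}\nabla\tilde f$ is $(1-\mu/L)$-Lipschitz, so (2.2) follows. □

The next lemma lets us change a function locally while almost preserving the bounds on its Hessian.

**Lemma 2.2.** For every $\eta>0$ there is a smooth $\chi:[0,\infty)\to[0,1]$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$, with $|u\chi'(u)|\le\eta$ and $|u^2\chi''(u)|\le\eta$. Put $\chi_R(w):=\chi(\|w\|/R)$. If $\psi$ is smooth and satisfies $|\psi(w)|\le C\|w\|^2$ and $\|\nabla\psi(w)\|\le C\|w\|$ for $\|w\|\le R$, then

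$$\|\nabla(\chi_R\psi)-\chi_R\nabla\psi\|\le C\eta\|w\|,\qquad \|\nabla^2(\chi_R\psi)-\chi_R\nabla^2\psi\|\le3C\eta .$$

*Proof.* Take a smooth $\chi_0:\mathcal R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Set $\chi(u)=\chi_0(\eta'\ln u)$ with $\eta'$ small. Then $\|\nabla\chi_R\|\le\eta/\|w\|$ and $\|\nabla^2\chi_R\|\le\eta/\|w\|^2$, and the product rule gives the claim. □

**Lemma 2.3.** If $\|y\|\le\vartheta\|\xi\|$, there is a symmetric matrix $M$ with $M\xi=y$ and $\|M\|\le\vartheta$.

*Proof.* If $y=0$, take $M=0$. Otherwise, take $\|y\|/\|\xi\|$ times a symmetric orthogonal matrix sending $\xi/\|\xi\|$ to $y/\|y\|$. □

**Lemma 2.4.** Let $v$ be a polynomial of degree at most $N$ with values in $\mathbb C^D$. For $|\zeta_0|\ge R>0$,
$$\|v(\zeta_0)\|\le(|\zeta_0|/R)^N\max_{|\zeta|=R}\|v(\zeta)\|.$$

*Proof.* Apply the maximum principle to $\zeta^{-N}v(\zeta)$ on $\{|\zeta|\ge R\}\cup\{\infty\}$. □

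## 3 Convergence rate and sensitivity of the block FISTA

Fix a block length $n\ge1$. With $y_1=x_0$ and $t_1=1$, consider

$$\begin{cases}x_k=T_b^{\,n}(y_k),\\ t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\\ y_{k+1}=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1}).\end{cases}\tag{3.1}$$

A single block is the ISTA, and $n=1$ gives the FISTA. Accelerating an inner solver from the outside is a familiar idea [16]. Here it causes no logarithmic loss, because a block satisfies the same inequality as one long step.

**Theorem 3.1.** For model (1.1), let $\{x_k\}$ be generated by (3.1). For every solution $x^*$ and every $m\ge1$,

$$F_b(x_m)-F_b(x^*)\le\frac{2L\|x_0-x^*\|^2}{n(m+1)^2}.\tag{3.2}$$

If $x_0=0$, the sensitivity after $m$ blocks is at most $3^mn/(2L)$. This sensitivity bound also holds if the scheme is restarted after prescribed blocks.

*Proof.* Taking $x=y$ in (2.1) shows that $F_b$ does not increase along ISTA steps. Summing (2.1) over a block therefore gives

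$$F_b(x_k)\le F_b(x)+\frac{L}{2n}\big(\|x-y_k\|^2-\|x-x_k\|^2\big).\tag{3.3}$$

We now argue as in [5, 13]. Put $v_k=F_b(x_k)-F_b(x^*)$, $u_0=x_0$ and $u_k=x_{k-1}+t_k(x_k-x_{k-1})$. For $x=t_k^{-1}x^*+(1-t_k^{-1})x_{k-1}$, we have $t_k(x-y_k)=x^*-u_{k-1}$ and $t_k(x-x_k)=x^*-u_k$. Since $F_b$ is convex, (3.3) yields
$$t_k^2v_k\le t_{k-1}^2v_{k-1}+\frac L{2n}\big(\|x^*-u_{k-1}\|^2-\|x^*-u_k\|^2\big),$$
where the first term on the right is absent for $k=1$. Summing and using $t_m\ge(m+1)/2$ proves (3.2).

For runs with data $b$ and $b'$, let $\Delta_k=\max_{i\le k}\|x_i-x_i'\|$. The extrapolation coefficients lie in $[0,1]$, with or without restarts. Hence (2.2) gives $\Delta_k\le3\Delta_{k-1}+n\|b-b'\|/L$. Since $\Delta_0=0$, the sensitivity bound follows. □

## 4 Sensitivity of fixed-step methods

In this section and the next, $\mu>0$ and $g=-\frac{\rho_2}{2}\|\cdot\|^2$. After absorbing $g$ into $f$ and dividing the objective by $L$, we may assume that $g=0$ and $L=1$. This normalization preserves $\kappa$ and the product of $\mu$ with the sensitivity. Let $\mathcal F$ be the class of $C^\infty$ functions with $\mu I\preceq\nabla^2f\preceq I$.

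### 4.1 Some common results

Fix $\epsilon>0$, $\tau>0$ and an integer $j\ge0$, and define

$$q:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \Theta:=\Big(\frac{q^j}4-\epsilon\Big)\frac{e^{\tau j}}{(\cosh\tau)^N}.\tag{4.1}$$

Our aim is to show that $\epsilon$-accuracy forces sensitivity at least $\Theta/\mu$.

Put $c=(1+\mu)/2$ and $r=(1-\mu)/2$. On sequences indexed by $\mathbb Z$, let
$$(Bx)_i=\tfrac12(x_{i-1}+x_{i+1}),\qquad (Ex)_i=e^{\tau i}x_i,\qquad H=cI-rB.$$
The operator $EBE^{-1}$ is the sum of two shifts with weights $e^{\pm\tau}/2$. Hence

$$\|EBE^{-1}\|\le\cosh\tau,\tag{4.2}$$

and the same holds after restriction to a finite interval of indices.

**Lemma 4.1.** There is $a\in\ell^2(\mathbb Z)$, supported on $i\le0$, with $\|a\|=\mu$, such that $\bar x:=H^{-1}a$ satisfies
$$\|\bar x\|<1,\qquad\Big(\sum_{i\ge j}\bar x_i^2\Big)^{1/2}>\frac{q^j}4 .$$

*Proof.* Take $a_i=\mu\sqrt{1-q^2}\,q^{-i}$ for $i\le0$. The Fourier symbol of $H$ exceeds $\mu$ almost everywhere, so $\|\bar x\|<1$. A direct calculation shows that $H$ maps $(q^{|i|})_i$ to $\sqrt\mu\,e_0$. Therefore $\bar x_i=\sqrt\mu\,q^i/\sqrt{1-q^2}$ for $i\ge0$. The tail norm equals $\sqrt\mu\,q^j/(1-q^2)=q^j(1+\sqrt\mu)^2/4$. □

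### 4.2 A lower bound in dimension three

A *fixed-step method* has the form $z_1=0$ and $z_{k+1}=\sum_{i\le k}\alpha_{ki}(b-\nabla f(z_i))$, with prescribed real coefficients. This case shows the mechanism in its simplest form.

**Theorem 4.1.** Every $\epsilon$-accurate fixed-step method with $N$ steps has sensitivity at least $\Theta/\mu$ in $\mathcal R^3$.

*Proof.* Let $S$ be the sensitivity. For $f=\frac\lambda2\|\cdot\|^2$ we have $z_k=P_k(\lambda)b$, with real polynomials $P_k$ of degree at most $N$. Accuracy means that $P:=P_{N+1}$ satisfies $|\lambda P(\lambda)-1|\le\epsilon$ on $[\mu,1]$.

Fix a *complex* $\lambda$ with $|\lambda-c|<r$, and identify $\mathbb C$ with $\mathcal R^2$. By Lemma 2.3, there are symmetric $2\times2$ matrices $\Lambda_k$, with spectrum in $(\mu,1)$, such that $\Lambda_kP_k(\lambda)=\lambda P_k(\lambda)$. Choose $\lambda_0\in(\mu,1)$ at which distinct polynomials $P_k$ take distinct values. For $(x,v)\in\mathcal R\times\mathbb C$, let
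$$f(x,v)=\frac{\lambda_0}2(x^2+|v|^2)+\frac12\sum_k\chi_R\big(x-P_k(\lambda_0),v\big)\langle(\Lambda_k-\lambda_0I)v,v\rangle,$$
with one term for each distinct polynomial. By Lemma 2.2, $f\in\mathcal F$ when $R$ and $\eta$ are small.

At $b=(1,0)$ the iterates are $(P_k(\lambda_0),0)$. By induction, their derivatives with respect to $b$ in the direction $(0,1)$ are $(0,P_k(\lambda))$. Thus $|P|\le S$ on the disc $|\lambda-c|\le r$. Lemma 2.4 then gives $|P(c-r\zeta)|\le S(\cosh\tau)^N$ for $|\zeta|\le\cosh\tau$.

Since $EBE^{-1}$ is a Fourier multiplier satisfying (4.2), and $\|Ea\|\le\mu$, we obtain
$$\|EP(H)a\|=\|P(cI-rEBE^{-1})Ea\|\le\mu S(\cosh\tau)^N.$$
On the other hand, $\|P(H)a-\bar x\|\le\epsilon$. By Lemma 4.1, the left side is at least $e^{\tau j}(q^j/4-\epsilon)$. □

## 5 Sensitivity of general methods

We now remove all assumptions on the form of the method, with no loss in the bound.

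**Theorem 5.1.** For model (1.1), suppose $\sigma>\rho_1>\rho_2$ and $g=-\frac{\rho_2}2\|\cdot\|^2$. Let $0<S<\Theta/\mu$, with $\Theta$ given by (4.1). Then there is an integer $d_0$ with the following property. For every $d\ge d_0$ and every $N$-step method in $\mathcal R^d$ that is $\epsilon$-accurate for this $g$, there are a $C^\infty$ function $f$ as in (1.1) and data $b,b'$ such that

$$\|b-b'\|\ge1/d_0\qquad\text{and}\qquad\|\mathcal A(f,b)-\mathcal A(f,b')\|>S\|b-b'\|.$$

The proof occupies this section. We normalize as in Section 4 and suppose that the theorem fails. Then there are dimensions $d_i\to\infty$, numbers $\delta_i\to0$ and $\epsilon$-accurate methods $\mathcal A_i$ in $\mathcal R^{d_i}$ such that

$$\|\mathcal A_i(f,b)-\mathcal A_i(f,b')\|\le S\|b-b'\|\quad\text{whenever }f\in\mathcal F,\ \|b-b'\|\ge\delta_i.\tag{5.1}$$

Choose $\eta_0>0$ so that

$$\|\bar x\|+\eta_0<1,\qquad e^{\tau j}\Big(\frac{q^j}4-\epsilon-\eta_0\Big)>\mu S(\cosh\tau)^N.\tag{5.2}$$

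Restrict $a,\bar x,B,E$ to a symmetric interval of $D>2N$ indices, keeping the same names. By Lemma 4.1, we can fix $D$ so large that

$$\|(cI-rB)\bar x-a\|<\mu\eta_0,\qquad\sum_{i\ge j}\bar x_i^2\ge\frac{q^{2j}}{16},\qquad0<\|Ea\|\le\mu.\tag{5.3}$$

### 5.1 Admissible profiles

Given a smooth function $\varphi(x,\omega)$ on $\mathcal R^D\times\mathcal R$ and a matrix $U\in\mathcal R^{d\times D}$, put
$$\Pi_Uz:=(U^Tz,\|z\|^2),\qquad f_U:=\varphi\circ\Pi_U.$$
With $\Pi_U'$ denoting the Jacobian of $\Pi_U$, we have

$$\nabla f_U=2\varphi_\omega z+U\nabla_x\varphi,\qquad\nabla^2f_U=2\varphi_\omega I+(\Pi_U')^T\,\nabla^2\varphi\;\Pi_U'.\tag{5.4}$$

Define $y_\varphi(x,\omega)\in\mathcal R^D$ by

$$2\varphi_\omega x+\nabla_x\varphi=cx-r\,y_\varphi.\tag{5.5}$$

**Definition 5.1.** The function $\varphi$ is an *admissible profile* if:

(i) for some $\gamma>0$, we have $(\mu+\gamma)I\preceq\nabla^2f_U\preceq(1-\gamma)I$ for all $d$ and all $U$ with $\|U^TU-I\|\le\gamma$;

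(ii) $\varphi=c\omega/2$ whenever $\|x\|$ is sufficiently small or $\omega$ is sufficiently large;

(iii) for some $\theta<\cosh\tau$, we have $\|Ey_\varphi(x,\omega)\|\le\theta\|Ex\|$ whenever $\|x\|^2\le\omega$;

(iv) $\|c\bar x-r\,y_\varphi(\bar x,\|\bar x\|^2)-a\|<\mu\eta_0$.

Testing (5.4), for an isometric $U$, on a vector orthogonal to $z$ and to the range of $U$ shows that (i) implies

$$\mu+\gamma\le2\varphi_\omega(x,\omega)\le1-\gamma\qquad\text{whenever }\|x\|^2\le\omega.\tag{5.6}$$

**Lemma 5.1.** An admissible profile exists.

*Proof.* For $0<r'<r$, set
$$\varphi(x,\omega)=\frac{c\omega}2-\frac{r'}2\,\chi\Big(\frac{\sqrt{\max\{\omega,0\}}}{R_2}\Big)\big(1-\chi_{R_1}(x)\big)\langle Bx,x\rangle.$$
Take $R_1<\|\bar x\|$, and take $R_2$ so large that the first cutoff equals $1$ near $\omega=\|\bar x\|^2$. Property (ii) is clear. Property (iv) follows from (5.3) if $r'$ is close to $r$, and we fix such an $r'$.

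Let $\lambda\in[0,1]$ be the product of the two cutoff factors. Lemma 2.2 gives
$$\nabla^2f_U=cI-r'\lambda\,UBU^T+O(\eta),\qquad y_\varphi=\frac{r'}r\lambda Bx+O(\eta\|x\|),$$
for $\|U\|\le2$ and $\|x\|^2\le\omega$, respectively. The constants are independent of $d,R_1,R_2$. Since $r'<r$, $\|B\|\le1$ and (4.2) holds, (i) and (iii) follow for small $\eta$. □

**Lemma 5.2.** Let $\varphi$ be admissible, and let $w=(x,\omega)$ satisfy $0<\|x\|^2\le\omega$. Let $V$ be a proper subspace of $\mathcal R^D$. Then $\varphi$ can be changed inside an arbitrarily small ball around $w$ so that it remains admissible, is affine near $w$, and satisfies $y_\varphi(w)\notin V$.

*Proof.* Let $A$ be the tangent affine function of $\varphi$ at $w$, and put
$$\hat\varphi=\varphi+\chi_R(\cdot-w)(A-\varphi).$$
By Lemma 2.2, $\nabla\hat\varphi-\nabla\varphi=O(R)$ and $\nabla^2\hat\varphi=(1-\chi_R)\nabla^2\varphi+O(\eta)$. The Jacobian $\Pi_U'$ is bounded on the preimage of the ball, uniformly in $d$ for $\|U\|\le2$. By (5.4), the new Hessian is therefore
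$$(1-\chi_R)\nabla^2f_U+\chi_R\,2\varphi_\omega(w)I+O(\eta+R).$$
In view of (5.6), property (i) persists for small $\eta$ and $R$. The change is small in $C^1$ and is supported in a compact set on which $\|x\|$ is bounded below. Hence (ii)–(iv) persist too.

Finally, add $\chi_R(\cdot-w)$ times the linear function $(x',\omega')\mapsto\langle u,x'\rangle$. For all sufficiently small $u$, the profile remains admissible and affine near $w$. The value $y_\varphi(w)$ changes by $-u/r$, so it can be placed outside $V$. □

### 5.2 A limiting run

Let $U\in\mathcal R^{d_i\times D}$ have independent $\mathcal N(0,1/d_i)$ entries, so that $U^TU\to I$ in probability. Let $z_1,\dots,z_{N+1}$ be the run of $\mathcal A_i$ on $(f_U,Ua)$. We regard $\Pi_Uz_k$ as a point of the compact space $K:=\mathcal R^{D+1}\cup\{\infty\}$.

Call $(w_1,\dots,w_k)\in K^k$ a *cluster tuple* for $\varphi$ if each of its neighborhoods $\mathcal O$ satisfies
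$$\limsup_{i\to\infty}\ \mathbb P\big((\Pi_Uz_1,\dots,\Pi_Uz_k)\in\mathcal O\big)>0.$$
We write its finite entries as $w_k=(x_k,\omega_k)$. They necessarily satisfy $\|x_k\|^2\le\omega_k$. Let $J$ be the set of indices $k\le N$ for which $w_k$ is finite, $x_k\neq0$, and $w_k$ differs from all earlier entries. For $k\in J$, put $y_k:=y_\varphi(w_k)$.

**Lemma 5.3.** There are an admissible profile $\varphi$ and a cluster tuple $(w_1,\dots,w_{N+1})$ for it such that:

(a) $\varphi$ is affine near $w_k$ for every $k\in J$;

(b) for $k\in J$, the vector $y_k$ lies outside the span of $a$, $x_k$ and all $x_l,y_l$ with $l\in J$, $l<k$;

(c) $w_{N+1}$ is finite and $\|x_{N+1}-\bar x\|\le\epsilon+\eta_0$.

*Proof.* Start with the profile of Lemma 5.1 and the empty tuple. Any cluster tuple $(w_1,\dots,w_{k-1})$ can be extended by some $w_k$. Otherwise, each $w\in K$ would give a product neighborhood $\mathcal O_w\times\mathcal O_w'$ of $(w_1,\dots,w_{k-1},w)$ whose probability tends to zero. Finitely many $\mathcal O_w'$ cover $K$. The intersection of the corresponding $\mathcal O_w$ would then have probability tending to zero, a contradiction.

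If the new index $k$ belongs to $J$, apply Lemma 5.2 in a closed ball around $w_k$ that excludes the earlier entries. Take for $V$ the span in (b), whose dimension is at most $2N<D$. When $\Pi_Uz_1,\dots,\Pi_Uz_{k-1}$ lie outside this ball, the first $k-1$ answers are unchanged, and hence so are the first $k$ queries. Thus $(w_1,\dots,w_k)$ is a cluster tuple for the modified profile as well. Later modifications leave a neighborhood of $w_k$ untouched, so induction gives (a) and (b).

If $U^TU$ is close enough to $I$, then $f_U\in\mathcal F$, and (iv) gives $\|\nabla f_U(U\bar x)-Ua\|<\mu\eta_0$. The solution is then within $\eta_0$ of $U\bar x$, and has norm at most $1$ by (5.2). Accuracy yields $\|z_{N+1}-U\bar x\|\le\epsilon+\eta_0$. This holds with probability tending to one, which proves (c). □

### 5.3 An amplified perturbation

Fix the profile and the tuple of Lemma 5.3. The independence in (b) lets us prescribe the response to a perturbation at each query separately.

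**Lemma 5.4.** There are $W\in\mathcal R^{2D\times D}$ and $\vartheta<1$ such that

$$\|Wy_k\|\le\vartheta\|Wx_k\|\quad(k\in J),\qquad\|Wx_{N+1}\|>S\|Wa\|>0.\tag{5.7}$$

*Proof.* By (iii), there are real matrices $Z_k$ with $\|Z_k\|\le\theta$ and $Z_kEx_k=Ey_k$.

List the vector $a$, then the pairs $x_k,y_k$ for increasing $k\in J$, and then the coordinate vectors. Discard every vector lying in the span of its predecessors. By (b), the resulting basis of $\mathcal R^D$ contains $a$ and all the $y_k$. For $\zeta\in\mathbb C$, define a real-linear map $W_\zeta:\mathcal R^D\to\mathbb C^D$ by
$$W_\zeta y_k=\zeta Z_kW_\zeta x_k,\qquad W_\zeta v=Ev\quad\text{for the other basis vectors }v.$$
This recursion is well defined, because $x_k$ lies in the span of the basis vectors preceding $y_k$. By induction, $W_\zeta$ is a polynomial in $\zeta$ of degree at most $|J|\le N$, and $W_1=E$.

By (c), (5.2) and (5.3), we have $\|Ex_{N+1}\|>\mu S(\cosh\tau)^N$. Lemma 2.4 now provides $\zeta$ with $|\zeta|=1/\cosh\tau$ and
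$$\|W_\zeta x_{N+1}\|>\mu S\ge S\|Ea\|=S\|W_\zeta a\|.$$
Identify $\mathbb C^D$ with $\mathcal R^{2D}$, and take $W=W_\zeta$ and $\vartheta=\theta/\cosh\tau$. □

Put $\xi_k:=Wx_k$ whenever $w_k$ is finite. For $k\in J$, write

$$\varphi(x,\omega)=\tfrac12c_k\omega+\langle p_k,x\rangle+e_k\qquad\text{near }w_k.\tag{5.8}$$

By (5.6), $c_k\in(\mu,1)$.

**Lemma 5.5.** For each $k\in J$, there is a smooth compactly supported function $h_k$ on $\mathcal R^{2D}$ such that
$$h_k(v)=0\ \text{ near }-\xi_k/2,\qquad h_k(v)=\langle Wp_k,v\rangle\ \text{ near }\xi_k/2,$$
and the eigenvalues of $c_kI+\nabla^2h_k$ lie in a compact subset of $(\mu,1)$.

*Proof.* By (5.7) and Lemma 2.3, $Wy_k=M_k\xi_k$ for a symmetric $M_k$ with $\|M_k\|<1$. Hence $\Lambda_k:=cI-rM_k$ has spectrum in $(\mu,1)$. Equation (5.5) reads $c_kx_k+p_k=cx_k-ry_k$. Therefore $Wp_k=G\xi_k$, where $G:=\Lambda_k-c_kI$.

If $\xi_k=0$, take $h_k=0$. Otherwise, let $Q(v)=\frac12\langle Gv,v\rangle$ and $v_\pm=v\pm\xi_k/2$, and define
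$$h_k(v)=\big(\chi_{R'}(v_+)-\chi_R(v_+)\big)Q(v_+)-\chi_R(v_-)Q(v_-).$$
Here $R<\|\xi_k\|/2$, and $R'$ is so large that $\chi_{R'}(v_+)=1$ on both balls $\|v_\pm\|\le R$. The two local formulas hold because $Q(v_+)-Q(v_-)=\langle G\xi_k,v\rangle$.

By Lemma 2.2,
$$c_kI+\nabla^2h_k=(1-\lambda)c_kI+\lambda\Lambda_k+O(\eta)$$
for some $\lambda=\lambda(v)\in[0,1]$. It remains to take $\eta$ small. □

### 5.4 One function for two runs

*Proof of Theorem 5.1.* For $k\in J$, choose disjoint closed balls $O_k$ around $w_k$ that avoid $\{x=0\}$ and on which (5.8) holds. Choose smooth functions $0\le\beta_k\le1$, supported in the interior of $O_k$ and equal to $1$ near $w_k$. For $t>0$ and $\Gamma\in\mathcal R^{d\times2D}$, define

$$f(z):=f_U(z)+t^2\sum_{k\in J}\beta_k(\Pi_Uz)\,h_k(\Gamma^Tz/t).\tag{5.9}$$

*Step 1: the choice of $t$.* On $\Pi_U^{-1}(O_k)$, we have
$$\nabla^2f=c_kI+\beta_k\,\Gamma\,\nabla^2h_k\,\Gamma^T+O(t),$$
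uniformly in $d$ for $\|U\|,\|\Gamma\|\le2$. Elsewhere, $f=f_U$. By Lemma 5.5 and property (i), we can fix $t$ so small that $f\in\mathcal F$ whenever $U^TU$ and $\Gamma^T\Gamma$ are close enough to identity matrices. We also require that $t\|W\|\le1$, and that $\beta_k=1$ near $(x_k-\frac{t^2}2W^T\xi_k,\omega_k)$ for each $k\in J$.

*Step 2: two correlated embeddings.* Let $d=d_i$. Take independent matrices $V\in\mathcal R^{d\times D}$ and $\Gamma\in\mathcal R^{d\times2D}$ with independent centered Gaussian rows, of covariances $(I-\frac{t^2}4W^TW)/d$ and $I/d$, respectively. Set
$$U=V-\tfrac t2\Gamma W,\qquad U'=V+\tfrac t2\Gamma W.$$
Both have the distribution used in Section 5.2. Let $z_k$ and $z_k'$ be the runs of $\mathcal A_i$ on $(f_U,Ua)$ and $(f_{U'},U'a)$.

The cross-covariance of corresponding rows is $(I-\frac{t^2}2W^TW)/d\succeq0$. Thus $(U,U')$ has the law of $(V_0+V_1,V_0+V_2)$, where $V_0,V_1,V_2$ are independent and $V_1,V_2$ are identically distributed. For every Borel set $\mathcal B$, it follows that

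$$\mathbb P(U\in\mathcal B,\ U'\in\mathcal B)=\mathbb E\big[\mathbb P(V_0+V_1\in\mathcal B\mid V_0)^2\big]\ge\mathbb P(U\in\mathcal B)^2.\tag{5.10}$$

The matrix $\Gamma_1:=\Gamma+\frac t2UW^T$ is uncorrelated with $U$, hence independent of it, and its rows have covariance at most $I/d$. Since $z_k$ depends only on $U$,

$$\mathbb E\big[\|\Gamma_1^Tz_k\|^2\mid U\big]\le2D\|z_k\|^2/d.\tag{5.11}$$

The same holds for $\Gamma-\frac t2U'W^T$ and $z_k'$.

Fix $\delta>0$. By (5.10), along a subsequence of indices $i$, the probability that both tuples $(\Pi_Uz_k)_k$ and $(\Pi_{U'}z_k')_k$ lie in a given neighborhood of $(w_k)_k$ is bounded away from zero. On this event, the points associated with finite $w_k$ are bounded, so the errors in (5.11) tend to zero in probability. For infinitely many $i$, we can therefore select a realization with the following properties:

- The matrices $U^TU$, $U'^TU'$ and $\Gamma^T\Gamma$ are within $\delta$ of identity matrices.
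- If $w_k=\infty$, then $\|z_k\|,\|z_k'\|\ge1/\delta$.
- If $w_k$ is finite, then $\Pi_Uz_k$ and $\Pi_{U'}z_k'$ are within $\delta$ of $w_k$, and

$$\|\Gamma^Tz_k/t+\xi_k/2\|\le\delta,\qquad\|\Gamma^Tz_k'/t-\xi_k/2\|\le\delta.\tag{5.12}$$

*Step 3: both runs are runs on $f$.* Take $\delta$ small, independently of $i$. Then $f\in\mathcal F$ by Step 1. We claim that $f=f_U$ near $z_k$ and $f=f_{U'}$ near $z_k'$, for all $k\le N$. We use the identity

$$U'^Tz=U^Tz+t^2W^T(\Gamma^Tz/t).\tag{5.13}$$

If $w_k=\infty$, both queries have large norm. If $x_k=0$, their images under $U^T$ and $U'^T$ are small, by (5.12) and (5.13). In either case, (ii) shows that $f$, $f_U$ and $f_{U'}$ all equal $\frac c2\|z\|^2$ near both queries.

Every other entry coincides with an entry indexed by $J$, so it suffices to treat $k\in J$. Near $z_k$, the added term in (5.9) vanishes, by (5.12) and Lemma 5.5. Near $z_k'$, we have $\beta_k(\Pi_Uz)=1$, by (5.12), (5.13) and the choice of $t$. There,
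$$f(z)=\frac{c_k}2\|z\|^2+\langle p_k,U^Tz\rangle+e_k+t\langle Wp_k,\Gamma^Tz\rangle=\frac{c_k}2\|z\|^2+\langle p_k,U'^Tz\rangle+e_k=f_{U'}(z).$$
This proves the claim. With $b=Ua$ and $b'=U'a$, induction over the queries gives
$$\mathcal A_i(f,b)=z_{N+1},\qquad\mathcal A_i(f,b')=z_{N+1}'.$$

*Step 4: the contradiction.* We have $b'-b=t\Gamma Wa$. Together with (5.12) for $k=N+1$, this gives
$$\|b'-b\|=t\|Wa\|+O(\delta),\qquad\|z_{N+1}'-z_{N+1}\|\ge t\|Wx_{N+1}\|-O(\delta).$$
For small $\delta$, the ratio of these distances exceeds $S$ by (5.7). Moreover, $\|b'-b\|\ge t\|Wa\|/2\ge\delta_i$ for large $i$. This contradicts (5.1). □

**Remark 5.1.** *The constant $d_0$ does not depend on the method. By subdividing the segment $[b,b']$, for every $0<\delta\le1/d_0$ we find a pair at distance between $\delta/2$ and $\delta$ with amplification greater than $S$. Hence the cost of an accelerated method stabilized for a prescribed perturbation size cannot be independent of that size. Since the functions in Step 3 agree on neighborhoods of the queries, the theorem also holds when the oracle returns derivatives of all orders.*

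## 6 The optimal trade-off: "strongly + semi" convex case

We now combine Theorems 3.1 and 5.1. The symbol $\asymp$ denotes equality up to absolute constant factors.

### 6.1 The case where $\rho_1>\rho_2$

**Theorem 6.1.** For model (1.1), suppose $\rho_1>\rho_2$ and $\kappa\ge4$. Let $s\ge0$, $0<\epsilon\le1/64$ and $\ell=\ln(1/\epsilon)$. Let $N^*$ be the least $N$ for which every dimension admits an $\epsilon$-accurate $N$-step method with sensitivity at most $e^s/\mu$. Then
$$N^*\asymp\sqrt\kappa\,\ell+\frac{\kappa\,\ell^2}{\ell+s}.$$

*Proof.* For the lower bound, let $j$ be the largest integer with $q^j\ge8\epsilon$. We have $\ln(1/q)\le4/\sqrt\kappa$ and $\ln(1/(8\epsilon))\ge\ell/2$. Therefore
$$j\ge\lfloor\sqrt\kappa\,\ell/8\rfloor\ge\sqrt\kappa\,\ell/16.$$
For any feasible $N$, Theorem 5.1 gives
$$e^s\ge\epsilon\,e^{\tau j}(\cosh\tau)^{-N}\qquad\text{for all }\tau>0.$$
Letting $\tau\to\infty$ shows that $N\ge j$. Taking $\tau=j/N$ and using $\cosh\tau\le e^{\tau^2/2}$ shows that $s+\ell\ge j^2/(2N)$. Thus

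$$N\ge\max\Big\{\frac{\sqrt\kappa\,\ell}{16},\ \frac{\kappa\,\ell^2}{512(\ell+s)}\Big\}.\tag{6.1}$$

For the upper bound, start from $x_0=0$ and put $\ell'=\lceil\ell\rceil$. If $s\le10\ell'$, take $\lceil\kappa\ell\rceil$ ISTA steps. By (2.2), this method is $\epsilon$-accurate and has sensitivity at most $1/\mu$.

If $s>10\ell'$, set
$$m=\Big\lfloor\min\Big\{\sqrt\kappa,\frac s{4\ell'}\Big\}\Big\rfloor,\qquad n=\Big\lceil\frac{30\kappa}{m^2}\Big\rceil\le\frac{31\kappa}{m^2}.$$
Run (3.1) for $\ell'$ rounds of $m$ blocks, restarting after each round. By (3.2) and strong convexity, a round multiplies the squared distance to $x^*$ by at most $4\kappa/(nm^2)\le e^{-2}$. The method is therefore $\epsilon$-accurate. By Theorem 3.1, its sensitivity is at most $16\cdot3^{s/4}/\mu\le e^s/\mu$. Its cost is
$$nm\ell'\le\frac{31\kappa\ell'}m\le62\max\Big\{\sqrt\kappa\,\ell',\frac{4\kappa\ell'^2}s\Big\}.$$
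In both cases, the cost has the stated order. □

**Remark 6.1.** *The same obstruction holds for any Lipschitz penalty $g$ allowed in (1.1), such as the $\ell_1$ or SCAD penalty. Suppose that $\rho_1>0$ and that a method for this $g$ always has error at most $\frac\epsilon2\|x^*\|$. Dropping $g$ moves the solution by at most $\mathrm{Lip}(g)/\rho_1$. Hence, for large $M$, the method $(f,b)\mapsto\mathcal A(M^2f(\cdot/M),Mb)/M$ is $\epsilon$-accurate for $g=0$, and its sensitivity is no larger. The lower bound then applies with $\mu=\rho_1$ and $\kappa=\sigma/\rho_1$.*

### 6.2 The case where $\rho_1=\rho_2$

Here the solution need not be unique, so we measure the objective error. Consider $N$-step methods with sensitivity at most $e^sN/L$. Let $\mathcal E(N,s)$ be the infimum of the errors that such methods can guarantee, in every dimension, on problems having a solution of norm at most $1$.

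**Theorem 6.2.** For model (1.1), suppose $\rho_1=\rho_2$. For all $N\ge1$ and $s\ge0$,
$$\mathcal E(N,s)\asymp\frac L{N\min\{N,\,1+s\}}.$$

*Proof.* If $s<2$, use the ISTA, whose error is at most $L/(2N)$ and whose sensitivity is at most $N/L$. If $s\ge2$, use (3.1) with $m=\min\{N,\lfloor s/2\rfloor\}$ blocks of length $n=\lfloor N/m\rfloor$. Theorem 3.1 bounds the error by $4L/(Nm)$ and the sensitivity by $e^sN/L$. This proves the upper bound.

Conversely, suppose that error $L/(Nm)$ can be guaranteed for some real $m\ge2^{15}$. Put $\kappa'=Nm/2^{13}\ge4N$ and $\mu'=L/\kappa'$. Restrict the methods to functions $f$ that are strongly convex with constant $\rho_2+\mu'$. On this class,
$$\|\mathcal A(f,b)-x^*\|^2\le\frac{2\kappa'}{Nm}=2^{-12}\qquad\text{whenever }\|x^*\|\le1.$$
The methods are thus $\frac1{64}$-accurate, and their sensitivity is at most $e^sN/L\le e^s/\mu'$. By (6.1),
$$\kappa'\le C\min\{N^2,N(1+s)\}$$
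for an absolute constant $C$. Hence $m\le2^{13}C\min\{N,1+s\}$, which proves the lower bound. □

**Corollary 6.1.** Let $0<p\le1$. Suppose that a family of deterministic methods guarantees objective error at most $CL\|x^*\|^2/N^{1+p}$ in every dimension. Then, for some $c'>0$ and all large $N$, its worst-case sensitivity over all dimensions is at least $L^{-1}\exp(c'N^p)$.

*Proof.* Apply Theorem 6.2 with $s=c'N^p$ and $c'$ sufficiently small. □

**Remark 6.2.** *When $\rho_2=0$, our hard instances have $g=0$, so the results hold for smooth convex minimization. Corollary 6.1 covers methods with line searches, adaptive restarts or learned updates, as long as they have the stated guarantee. It also covers acceleration without momentum, such as the silver step sizes of [1], for which $p=\log_2(1+\sqrt2)-1$.*

## 7 Conclusions

In "strongly + semi" convex programming, improving the worst-case error of the ISTA by a large factor $m$, up to order $N$, costs a factor $e^{\Theta(m)}$ in sensitivity. No deterministic first-order method avoids this cost, and the block FISTA attains the trade-off. The ISTA and the FISTA are therefore the two ends of an optimal family, and the stability of the former cannot be carried over to any method as fast as the latter.

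Three questions remain. First, the constant $d_0$ in Theorem 5.1 comes from a compactness argument, so we have no explicit dimension or perturbation size for general methods. Second, we have not treated randomized methods whose stability is required only in expectation. Third, our hard functions are smooth but have no uniform bound on their third derivatives, so the lower bound does not cover methods restricted to quadratic losses or to a prescribed Lipschitz constant of the Hessian.

## References

[1] Altschuler, J.M., Parrilo, P.A.: Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization. Math. Program. (2025)

[2] Arjevani, Y., Shamir, O.: Oracle complexity of second-order methods for finite-sum problems. In: Proc. ICML (2017)

[3] Attia, A., Koren, T.: Algorithmic instabilities of accelerated gradient descent. In: Proc. NeurIPS (2021)

[4] Attia, A., Koren, T.: Uniform stability for first-order empirical risk minimization. In: Proc. COLT (2022)

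[5] Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183-202 (2009)

[6] Bolte, J., Pauwels, E., Vaiter, S.: Automatic differentiation of nonsmooth iterative algorithms. In: Proc. NeurIPS (2022)

[7] Carne, T.K.: A transmutation formula for Markov chains. Bull. Sci. Math. **109**, 399-405 (1985)

[8] Chen, Y., Jin, C., Yu, B.: Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619 (2018)

[9] Combes, J.M., Thomas, L.: Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. Comm. Math. Phys. **34**, 251-270 (1973)

[10] Devolder, O., Glineur, F., Nesterov, Y.: First-order methods of smooth convex optimization with inexact oracle. Math. Program. **146**, 37-75 (2014)

[11] Fan, J., Li, R.: Variable selection via nonconcave penalized likelihood and its oracle properties. J. Amer. Statist. Assoc. **96**, 1348-1360 (2001)

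[12] Guille-Escuret, C., Ibrahim, A., Goujaud, B., Mitliagkas, I.: Gradient descent is optimal under lower restricted secant inequality and upper error bound. In: Proc. NeurIPS (2022)

[13] Guo, K., Yuan, X., Zeng, S.: Convergence analysis of ISTA and FISTA for "strongly + semi" convex programming. Preprint (2016)

[14] Hardt, M., Recht, B., Singer, Y.: Train faster, generalize better: stability of stochastic gradient descent. In: Proc. ICML (2016)

[15] Lessard, L., Seiler, P.: Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate. In: Proc. American Control Conference (2020)

[16] Lin, H., Mairal, J., Harchaoui, Z.: A universal catalyst for first-order optimization. In: Proc. NeurIPS (2015)

[17] Mehmood, S., Knoll, F., Ochs, P.: Understanding the curse of unrolling. arXiv:2602.19733 (2026)

[18] Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)

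[19] Scieur, D., Bertrand, Q., Gidel, G., Pedregosa, F.: The curse of unrolling: rate of differentiating through optimization. In: Proc. NeurIPS (2022)

[20] Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Proc. NeurIPS (2016)

[21] Zhang, L., Yang, J., Karbasi, A., He, N.: Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization. In: Proc. NeurIPS (2023)
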